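# Sharp Stability of the Midpoint Convexity Penalty and What Brenier GANs Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Brenier GAN generates samples with the gradient of an unconstrained network $\phi$. It encourages convexity by penalizing the mean violation $P(\phi)$ of Jensen's inequality at the midpoint of two random points. We determine what a small penalty implies. For $d\ge3$, every measurable $\phi\colon[0,1]^d\to[-1,1]$ lies within $CP(\phi)^{2/(d+2)}$ of a convex function in $L^1$. The exponent is optimal, and we also find the exact order for $d=1,2$. For regular targets and bounded $H$-Lipschitz generators, we deduce that the squared $L^2$ distance to the Brenier map is at most $C(d_{JS}+HP^{2/(d+2)})$, where $d_{JS}$ is the Jensen–Shannon error. The dependence on both $H$ and $P$ is optimal. Using only $m$ test pairs adds a term $m^{-1/d}$, sharp up to a logarithm. Without a bound on $H$, the loss does not identify the Brenier potential. The possible limits are then exactly the potentials that satisfy the convexity constraint and generate a measure below the target in convex order.

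**Keywords:** Brenier potential • generative adversarial networks • convexity penalty • stability of Jensen's inequality.

## 1 Introduction

Optimal transport maps for the quadratic cost are gradients of convex functions [2]. A neural method that learns such a map must therefore obtain convexity from somewhere. One can build it into the architecture [3], or one can let the network learn it. The Brenier GAN of Drygala, Gottschalk, Kruse, Martin and Mütze [1] takes the second route. Its generator is $\nabla\phi$ for an ordinary network $\phi$. Up to a strong convexity margin, the adversarial loss is supplemented by a multiple of

$$P(\phi)=\mathbb E\Big(\phi\Big(\frac{U+U'}2\Big)-\frac{\phi(U)+\phi(U')}2\Big)_+,$$

where $U,U'$ are independent and uniform on $[0,1]^d$.

The guarantee in [1] concerns a bounded subset of $C^{2,1}$. There a failure of convexity at one point persists on a neighborhood of fixed size, so a sufficiently large penalty weight excludes it. This argument gives no error bound for the learned map. It does not apply to networks with discontinuous Hessian, which one of the experiments in [1] uses, and none of the reported experiments imposes the $C^{2,1}$ bound. It thus remains open how close a potential with small loss must be to the Brenier potential.

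In this work we answer this question with matching upper and lower bounds. The basic result, Theorem 1, needs no smoothness. Among measurable functions with $|\phi|\le1$ and $P(\phi)\le\varepsilon$, the largest $L^1$ distance to the convex functions has the order

$$\omega_d(\varepsilon)=\begin{cases}\varepsilon^{1/2},&d=1,\\ (\varepsilon\log(1/\varepsilon))^{1/2},&d=2,\\ \varepsilon^{2/(d+2)},&d\ge3.\end{cases}\tag{1}$$

The difficulty is that $P$ controls an average over pairs, whereas convexity concerns all pairs. We overcome it by perturbing both endpoints independently and applying the midpoint inequality twice. This bounds the worst violation at each midpoint for a local average of $\phi$. The stability theorem of van Hintum, Spink and Tiba [4] for the Brunn–Minkowski inequality then applies.

Theorem 2 turns this into an estimate for the generator. If $\nabla\phi$ is bounded and $H$-Lipschitz, and the Brenier potential $\phi^*$ of the target $\mu^*$ is regular as in [1], then

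$$\|\nabla\phi-\nabla\phi^*\|_{L^2}^2\le C\Big(d_{JS}\big(\mu^*,(\nabla\phi)_\#\lambda\big)+H\,P(\phi)^{2/(d+2)}\Big).$$

The second term is attained by networks that generate the target exactly. For an arbitrary compactly supported target, $HP^{2/(d+2)}\to0$ still yields consistency. Theorem 3 treats the empirical penalty, and Theorem 4 describes all limits that occur when $H$ is unrestricted.

Several lines of earlier work are related. Uniform bounds on the violation of convexity are the subject of the Hyers–Ulam theorem [7] and its midpoint versions [8]. Kuczma [9] treated Jensen's inequality holding almost everywhere, which is the case $P=0$. The inequalities in [4, 5] involve the worst violation at each midpoint. Random convexity tests for sets and on finite domains are studied in [10, 11], and our averaging step is in the spirit of self-correction in linearity testing [6]. We know of no earlier sharp bound in terms of the mean violation.

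Stability estimates for Brenier maps are available for regular targets [12, 13] and for general ones [14–16]. They compare optimal plans or convex potentials, and we adapt the argument of [12, 13] in Proposition 6. The Monge gap [17] is a different penalty, whose evaluation requires solving a transport problem. Theorem 4 builds on gradient Young measures [18] and Strassen's theorem [19].

The paper has the following structure. Section 2 fixes notation. Section 3 proves the stability theorem, and Section 4 applies it to the Brenier map. Section 5 considers potentials without a curvature bound, and Section 6 concludes.

## 2 Notation and background

### 2.1 General notation

Let $Q=[0,1]^d$, let $\lambda$ be Lebesgue measure on $Q$, and let $\|\cdot\|$ be the Euclidean norm. All functions are Borel. We write $W_2$ for the quadratic Wasserstein distance. The Jensen–Shannon divergence $d_{JS}(\mu,\nu)$ is the mean of the Kullback–Leibler divergences of $\mu$ and $\nu$ from $(\mu+\nu)/2$. It tends to zero if and only if the total variation distance does.

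For a continuous function $G$ on a convex body $K$, we denote its convex envelope by $\operatorname{co}G$ and set

$$G^\square(z)=\min\Big\{\frac{G(x)+G(y)}2:\ x,y\in K,\ \frac{x+y}2=z\Big\}\le G(z).$$

For $t\in(0,1/4]$ let $K_t=[t,1-t]^d$. The folding map $\pi_t\colon Q\to K_t$ reflects every coordinate below $t$ about $t$, and every coordinate above $1-t$ about $1-t$. It fixes $K_t$, and

$$\|\pi_t(x)-x\|\le2\sqrt d\,t,\qquad(\pi_t)_\#\lambda\le2^d\lambda,\qquad\lambda(Q\setminus K_t)\le2dt.\tag{2}$$

### 2.2 The penalty and the hypothesis spaces

For bounded $\phi\colon Q\to\mathbb R$ and $\kappa\ge0$, put

$$\Gamma_\phi(x,y)=\phi\Big(\frac{x+y}2\Big)-\frac{\phi(x)+\phi(y)}2,\qquad P^{(\kappa)}(\phi)=\mathbb E\Big(\Gamma_\phi(U,U')+\frac\kappa8\|U-U'\|^2\Big)_+.$$

The empirical penalty $\hat P^{(\kappa)}_m$ replaces the expectation by the mean over $m$ independent pairs. We drop the superscript when $\kappa=0$. Both penalties increase with $\kappa$, so our upper bounds hold for every $\kappa$.

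For Lipschitz $\phi$ write $\mu_\phi=(\nabla\phi)_\#\lambda$. With the optimal discriminator, the population loss of [1] equals, up to an additive constant,

$$\mathcal J(\phi)=d_{JS}(\mu^*,\mu_\phi)+\gamma P^{(\kappa)}(\phi).$$

For $L,H\ge1$, let $\mathcal H(L,H)$ consist of all $\phi\in C^1(Q)$ whose gradient is bounded by $L$ and is $H$-Lipschitz. Every network with activation $\mathtt{ReQU}(u)=u_+^2$ or $\mathtt{ReCU}(u)=u_+^3$ belongs to such a class. For rates we use the following properties of the target, which also underlie [1].

**Assumption 1.** We have $\mu^*=\mu_{\phi^*}$, where $\phi^*\in C^2(Q)$, $\nabla\phi^*(Q)=Q$ and $M^{-1}\operatorname{Id}\le\operatorname{Hess}\phi^*\le M\operatorname{Id}$ for some $M\ge1$.

Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. In Section 3 they depend only on $d$. In Section 4 they may also depend on $L$, $M$ and $\kappa$, but never on $H$.

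## 3 Stability of Jensen's inequality in the mean

In this section we estimate the *convexity error*

$$\Delta_C(\phi)=\inf\{\|\phi-\psi\|_{L^1(Q)}:\ \psi\colon Q\to\mathbb R\text{ convex}\}.$$

### 3.1 From the mean violation to the worst violation

We use the following theorem from [4]. For each $n\ge2$ there are $a_n,C_n>0$ such that every compact $E\subset\mathbb R^n$ of positive volume with $|\frac{E+E}2\setminus E|\le a_n|E|$ satisfies $|\operatorname{conv}E\setminus E|\le C_n|\frac{E+E}2\setminus E|$. It has the following known functional form; see also [5].

**Lemma 1.** For every convex body $K\subset\mathbb R^d$ and continuous $G\colon K\to\mathbb R$,

$$\int_K(G-\operatorname{co}G)\le C\int_K(G-G^\square).$$

*Proof.* For $b>\max G$ let $E=\{(x,s):x\in K,\ G(x)\le s\le b\}$. Replacing $G$ by $G^\square$ in this definition gives $\frac{E+E}2$, and replacing it by $\operatorname{co}G$ gives $\operatorname{conv}E$. The two volume differences do not depend on $b$, while $|E|\to\infty$ as $b\to\infty$. Hence the theorem applies for large $b$. ∎

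Fix a bounded $\phi$. Let $D=(\Gamma_\phi)_+$ on $Q^2$ and $D=0$ elsewhere. The violation accumulated at an endpoint and at a midpoint is, respectively,

$$S(x)=\int D(x,y)\,dy,\qquad R(z)=2^d\int D(z+h,z-h)\,dh.$$

Both functions have integral $P(\phi)$. A random vector $\xi$ is called symmetric if $-\xi$ has the same law.

**Lemma 2.** Let $x,y\in Q$, $z=(x+y)/2$ and $v>0$. Let $\xi,\eta$ be independent symmetric random vectors with densities at most $1/v$, such that $x+\xi,y+\eta\in Q$ almost surely. Then

$$\phi(x)\le\mathbb E\phi(x+\xi)+R(x)/v,\tag{3}$$

$$\phi(z)\le\frac{\mathbb E\phi(x+\xi)+\mathbb E\phi(y+\eta)}2+\frac{R(z)}v+\mathbb ED(x+\xi,y+\eta).\tag{4}$$

*Proof.* Let $\zeta$ be symmetric with density at most $2^d/v$, and suppose that $w+\zeta\in Q$ almost surely. Taking expectations in

$$\phi(w)\le\tfrac12\phi(w+\zeta)+\tfrac12\phi(w-\zeta)+D(w+\zeta,w-\zeta)$$

gives $\phi(w)\le\mathbb E\phi(w+\zeta)+R(w)/v$. The choice $(w,\zeta)=(x,\xi)$ proves (3). For (4), choose $(w,\zeta)=(z,(\xi+\eta)/2)$ and use that $z+\zeta$ is the midpoint of $x+\xi$ and $y+\eta$. ∎

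### 3.2 Lipschitz functions

**Lemma 3.** If $G$ is $L$-Lipschitz on $K_t$, then $\operatorname{co}G$ is $\sqrt dL$-Lipschitz.

*Proof.* Write $\operatorname{co}G(x)=\sum_i\theta_iG(x^i)$ for a convex combination $x=\sum_i\theta_ix^i$. Let $e$ be a signed coordinate vector, and let $s>0$ with $x+se\in K_t$. The distance to the facet of $K_t$ in direction $e$ is affine. So there are $s_i\ge0$ with $x^i+s_ie\in K_t$ and $\sum_i\theta_is_i=s$. It follows that $\operatorname{co}G(x+se)\le\operatorname{co}G(x)+Ls$. Now change one coordinate at a time. ∎

**Proposition 4.** Let $\phi$ be $L$-Lipschitz and $t\in(0,1/4]$. For $x\in K_t$ let $G(x)$ be the mean of $\phi$ over $x+[-t,t]^d$. Then

$$\int_{K_t}|G-\phi|+\int_{K_t}(G-\operatorname{co}G)+\Delta_C(\phi)\le C\big(Lt^2+t^{-d}P(\phi)\big).$$

*Proof.* Write $K=K_t$, $B=[-t,t]^d$ and $v=(2t)^d$. For $h\in B$ let $g=\phi(\cdot+h)-\phi$. Then

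$$\int_K\big(\phi(x+h)+\phi(x-h)-2\phi(x)\big)\,dx=\int_Kg-\int_{K-h}g\le CLt^2,$$

because $|g|\le CLt$ and the two domains differ by a set of volume at most $Ct$. Averaging over $h$ gives $\int_K(G-\phi)\le CLt^2$. By (3) we have $|G-\phi|\le G-\phi+2R/v$, which bounds the first term.

Next apply (4) to $x,y\in K$, with $\xi,\eta$ uniform on $B$. The midpoint of $x+\xi$ and $y+\eta$ lies in $z+B$, so the last term of (4) is at most $v^{-2}\int_{z+B}R$. This bound depends only on $z$. Minimizing over $x,y$ yields

$$G^\square(z)\ge\phi(z)-\frac{R(z)}v-\frac1{v^2}\int_{z+B}R.$$

Thus $\int_K(G-G^\square)\le CLt^2+2P(\phi)/v$, and Lemma 1 bounds the second term.

By Lemma 3, $\psi(x)=\min_{y\in K}(\operatorname{co}G(y)+\sqrt dL\|x-y\|)$ is a convex $\sqrt dL$-Lipschitz extension of $\operatorname{co}G$. Comparing $x$ with $\pi_t(x)$ and using (2), we obtain $\int_Q|\phi-\psi|\le2^d\int_K|\phi-\psi|+CLt^2$. This bounds the third term. ∎

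### 3.3 Bounded functions

A bounded convex function can be steep near $\partial Q$. We therefore average over boxes whose volume is fixed but whose shape adapts to the boundary.

**Proposition 5.** Let $e_1(N)=2^{-N}$, $e_2(N)=N2^{-N}$, and $e_d(N)=2^{-2N/d}$ for $d\ge3$. If $|\phi|\le1$, then for every integer $N>4d$,

$$\Delta_C(\phi)\le C\big(2^NP(\phi)+e_d(N)\big).$$

*Proof. Step 1: the averages.* Let $s(u)=u(1-u)$. Fix a nonnegative $\rho\in C_c^\infty((1/2,2))$ with $\sum_{j\in\mathbb Z}\rho(2^jr)=1$ for all $r>0$. For $j\ge2$ define

$$\chi_j(u)=2^js(u)\,\rho(2^js(u)).$$

Since $s\le1/4$, we have $\frac12\le\sum_j\chi_j\le2$ and $\sum_j2^{-j}\chi_j=s$ on $(0,1)$. The support of $\chi_j$ has length at most $C2^{-j}$, and $|\chi_j^{(l)}|\le C2^{jl}$ for $l\le4$.

Let $k$ range over $\{2,3,\dots\}^d$ subject to $|k|=\sum_ik_i\le N$. Put

$$\chi_k(x)=\prod_i\chi_{k_i}(x_i),\qquad\tau_k=\tfrac14\,2^{(|k|-N)/d},\qquad B_k=\prod_i[-\tau_k2^{-k_i},\tau_k2^{-k_i}].$$

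Each $B_k$ has volume $v=2^{-N-d}$, and $x+B_k\subset Q$ whenever $\chi_k(x)>0$. Let $A_kg(x)$ be the mean of $g$ over $x+B_k$, where functions on $Q$ are extended by zero. On the support of $A_k\chi_k$ we have $2^{-k_i-2}\le s(x_i)\le2^{-k_i+2}$ for all $i$. Hence $\sum_kA_k\chi_k\le C$.

The function $V(x)=\prod_is(x_i)$ is log-concave on $Q$, so

$$K=\{x\in Q:V(x)\ge2^{d-N}\},\qquad K'=\{x\in Q:V(x)\ge2^{2d-N}\}$$

are convex bodies. For $x\in K$, the condition $\chi_k(x)>0$ already forces $|k|\le N$. Therefore $W=\sum_k\chi_k$ is at least $2^{-d}$ on $K$. It is at most $2^d$ everywhere. For $x\in K$, the operator $Ag=W^{-1}\sum_k\chi_kA_kg$ averages $g$ against a symmetric density around $x$ that is bounded by $1/v$.

*Step 2: a convex approximation on $K$.* On $K$ define

$$F=\phi-R/v,\qquad G=\min\{3,\ A\phi+AS/v\}.$$

The function $G$ is continuous, with values in $[-1,3]$. We claim that $F(\frac{x+y}2)\le\frac12(G(x)+G(y))$ for all $x,y\in K$. If $G(x)=3$ or $G(y)=3$, this follows from $F\le1$. Otherwise it follows from (4), since

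$$\mathbb ED(x+\xi,y+\eta)\le v^{-1}\min\{AS(x),AS(y)\}.$$

Thus $F\le G^\square\le G$. For $\psi=\operatorname{co}G$, Lemma 1 gives

$$\int_K|\phi-\psi|\le\frac{P(\phi)}v+C\int_K(G-F).$$

Moreover,

$$G-F\le W^{-1}\sum_k\chi_k\big(A_k\phi-\phi+R/v+A_kS/v\big).$$

By (3), each summand is nonnegative on all of $Q$. We may therefore replace $W^{-1}$ by $2^d$ and integrate over $Q$. As $A_k$ is self-adjoint, we arrive at

$$\int_K|\phi-\psi|\le C\big(2^NP(\phi)+\|E\|_{L^1}\big),\qquad E=\sum_k(A_k\chi_k-\chi_k).\tag{5}$$

*Step 3: the bound $\|E\|_{L^1}\le Ce_d(N)$.* Taylor's formula and the symmetry of $B_k$ give

$$\|A_k\chi_k-\chi_k\|_{L^1}\le C\tau_k^22^{-|k|}\le C\,2^{-2N/d}\,2^{-(1-2/d)|k|}.$$

Summation proves the bound when $d\ne2$.

For $d=2$ we need cancellation. Expanding to fourth order gives

$$A_k\chi_k-\chi_k=\frac{2^{-N}}{96}\big(2^{k_2-k_1}\partial_1^2\chi_k+2^{k_1-k_2}\partial_2^2\chi_k\big)+r_k,\qquad\|r_k\|_{L^1}\le C2^{|k|-2N}.$$

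The remainders contribute at most $CN2^{-N}$. Let $\sigma_n=\sum_{j=2}^n2^{-j}\chi_j$. This function equals $s$ where $s\ge2^{-n}$, and it equals $2^{-n}\chi_n$ elsewhere. Hence $\|\sigma_n''\|_{L^1}\le C$. For fixed $k_2$, the function

$$\sum_{k_1}2^{k_2-k_1}\partial_1^2\chi_k(x)=\sigma_{N-k_2}''(x_1)\,2^{k_2}\chi_{k_2}(x_2)$$

thus has $L^1$ norm at most $C$. There are fewer than $N$ values of $k_2$. The terms with $\partial_2^2$ are treated in the same way, and the bound follows.

*Step 4: extension to $Q$.* For $y\in K'\subset\operatorname{int}K$, choose a supporting affine function $\ell_y$ of $\psi$ at $y$. For $x\in Q$, concavity of $s$ gives $V(\frac{x+y}2)\ge2^{-d}V(y)$, so $\frac{x+y}2\in K$. Consequently

$$\ell_y(x)=2\ell_y\big(\tfrac{x+y}2\big)-\psi(y)\le7.$$

The convex function $\max\{-1,\sup_{y\in K'}\ell_y\}$ thus takes values in $[-1,7]$ on $Q$ and equals $\psi$ on $K'$. Since $\lambda(Q\setminus K')\le CN^{d-1}2^{-N}\le Ce_d(N)$, the proposition follows from (5). ∎

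### 3.4 The optimal modulus

**Theorem 1.** Let $\omega_d$ be given by (1). For all $d\ge1$ and $\varepsilon\in(0,1/2]$,

$$\sup\{\Delta_C(\phi):\ |\phi|\le1,\ P(\phi)\le\varepsilon\}\asymp\omega_d(\varepsilon),$$

$$\sup\{\Delta_C(\phi):\ \phi\text{ is 1-Lipschitz},\ P(\phi)\le\varepsilon\}\asymp\varepsilon^{2/(d+2)}.$$

*Proof.* Both suprema are bounded and nondecreasing in $\varepsilon$, so it suffices to treat small $\varepsilon$. For the first upper bound, use Proposition 5 with $2^{-N}$ of order $\varepsilon^{1/2}$, $(\varepsilon/\log(1/\varepsilon))^{1/2}$ or $\varepsilon^{d/(d+2)}$, according to whether $d=1$, $d=2$ or $d\ge3$. For the second, use Proposition 4 with $t=\varepsilon^{1/(d+2)}$.

For the lower bounds, note that if $\psi$ is convex and $f=\phi-\psi$, then

$$\Gamma_\phi(x,y)\le|f(x)|+|f(y)|+|f(\tfrac{x+y}2)|.\tag{6}$$

Let $\phi(x)=\frac12\|x\|^2+k^{-2}\cos(2\pi kx_1)$ with an integer $k\ge2$. Then $\Gamma_\phi(x,y)\le2k^{-2}-\frac18\|x-y\|^2$, and so $P(\phi)\le Ck^{-d-2}$. For $h=(\frac1{2k},0,\dots,0)$ we have

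$$\Gamma_\phi(z+h,z-h)=k^{-2}\big(2\cos(2\pi kz_1)-\tfrac18\big).$$

This is at least $\frac78k^{-2}$ on a set of admissible $z$ of measure at least $1/6$. Integrating (6) gives $\Delta_C(\phi)\ge ck^{-2}$. After dividing $\phi$ by a constant, we obtain the second lower bound for all $d$ and the first for $d\ge3$.

For $d\le2$, let $\phi$ be the indicator of $\{\prod_ix_i<a\}$ with $a$ small. The defect $D(z+h,z-h)$ is at most $\phi(z)$, and it vanishes unless $|h_i|\le z_i$ for all $i$. Hence $R\le4^da\phi$ and $P(\phi)\le Ca^2\log^{d-1}(1/a)$. On the set

$$\big\{z\in[0,\tfrac23]^d:\ \tfrac23a<\textstyle\prod_iz_i<a\big\}$$

we have $\Gamma_\phi(z/2,3z/2)=1/2$. This set has measure at least $ca\log^{d-1}(1/a)$, so (6) gives $\Delta_C(\phi)\ge ca\log^{d-1}(1/a)$. Choose $a=c(\varepsilon/\log^{d-1}(1/\varepsilon))^{1/2}$. ∎

## 4 Learning the Brenier map

### 4.1 An error decomposition

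Call a pair of bounded maps $p\colon Q\to Q$ and $q\colon Q\to\mathbb R^d$ *optimal* if $(p,q)_\#\lambda$ is an optimal coupling of its marginals for the quadratic cost. This holds whenever $q(x)\in\partial\psi(p(x))$ almost everywhere for a convex function $\psi$ [22, Theorem 5.10]. The *optimality error* of a Lipschitz potential is

$$\Delta_O(\phi)=\inf_{(p,q)\text{ optimal}}\int_Q\big(\|p(x)-x\|^2+\|q(x)-\nabla\phi(x)\|^2\big)\,dx.$$

**Proposition 6.** Under Assumption 1, every $L$-Lipschitz $\phi$ satisfies

$$\|\nabla\phi-\nabla\phi^*\|_{L^2}^2\le C\big(d_{JS}(\mu^*,\mu_\phi)+\Delta_O(\phi)\big).$$

*Proof.* We first show that

$$W_2^2(\mu^*,\mu_\phi)\le C\,d_{JS}(\mu^*,\mu_\phi).\tag{7}$$

Let $a,b$ be the densities of $\mu_\phi,\mu^*$ with respect to a common measure, and put $\Lambda=\int(a-b)^2/(a+b)$. The inequality $(1+u)\log(1+u)+(1-u)\log(1-u)\ge u^2$ gives $\Lambda\le4d_{JS}(\mu^*,\mu_\phi)$.

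Let $w=\int(a-2b)_+$, and let $\nu$ be the probability measure with density $a'=\min\{a,2b\}+wb$. Considering $\{a\le2b\}$ and $\{a>2b\}$ separately, we find

$$w\le3\Lambda,\qquad\int\frac{(a'-b)^2}b\le\int\frac{(\min\{a,2b\}-b)^2}b\le3\Lambda.$$

The supports are bounded, so $W_2^2(\mu_\phi,\nu)\le Cw$. Peyre's inequality [20] states that

$$W_2(\mu^*,\nu)\le2\sup\Big\{\int g\,d(\nu-\mu^*):\ \int\|\nabla g\|^2d\mu^*\le1\Big\}.$$

The Lebesgue density of $\mu^*$ lies in $[M^{-d},M^d]$ on $Q$, so $\mu^*$ satisfies a Poincaré inequality. By Cauchy–Schwarz the supremum is at most $C\sqrt\Lambda$. This proves (7).

Write $T=\nabla\phi^*$. For $x\in Q$ and $y\in\mathbb R^d$ define

$$\mathcal B(x,y)=\max_{z\in Q}\big(\langle z-x,y\rangle-\phi^*(z)+\phi^*(x)\big)+\operatorname{dist}(y,Q)^2.$$

We claim that $\mathcal B(x,y)\asymp\|y-T(x)\|^2$. By strong convexity the maximum lies in $[0,\frac M2\|y-T(x)\|^2]$. Since $T(x)\in Q$, the upper bound follows. For the lower bound, choose $z$ such that $T(z)$ is the point of $Q$ nearest to $y$, and let $r=\|y-T(z)\|$. The maximum is at least

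$$\frac{\|x-z\|^2}{2M}-r\|x-z\|\ge\frac{\|x-z\|^2}{4M}-Mr^2.$$

Hence $r^2+\|x-z\|^2\le C\mathcal B(x,y)$. The claim follows from $\|y-T(x)\|\le r+M\|x-z\|$.

Now $\mathcal B(x,y)+\langle x,y\rangle$ is a function of $x$ plus a function of $y$. Therefore the law of an optimal pair $(p,q)$ minimizes the integral of $\mathcal B$ among all couplings of its marginals. Compare it with $(p(U),Y)$, where $Y$ has law $q_\#\lambda$ and $\mathbb E\|Y-T(U)\|^2=W_2^2(q_\#\lambda,\mu^*)$. This yields

$$\|q-T\circ p\|_{L^2}\le C\big(W_2(q_\#\lambda,\mu^*)+\|p-\mathrm{id}\|_{L^2}\big).$$

Finally, $W_2(q_\#\lambda,\mu^*)\le\|q-\nabla\phi\|_{L^2}+W_2(\mu_\phi,\mu^*)$. The triangle inequality, the Lipschitz bound on $T$ and (7) finish the proof. ∎

### 4.2 The optimality error $\Delta_O$

**Proposition 7.** Let $\phi\in\mathcal H(L,H)$ and $t\in(0,1/4]$. Let $G\in C^1(K_t)$ have an $H$-Lipschitz gradient bounded by $L$. Then

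$$\Delta_O(\phi)\le CH\Big(t^2+\int_{K_t}|G-\phi|+\int_{K_t}(G-\operatorname{co}G)\Big).$$

*Proof.* Write $K=K_t$, $\psi=\operatorname{co}G$ and $f=G-\psi\ge0$. We first construct $p\colon\operatorname{int}K\to\operatorname{int}K$ such that, with $q(x)$ the element of least norm in $\partial\psi(p(x))$,

$$\int_K\big(\|p-\mathrm{id}\|^2+\|q-\nabla G\|^2\big)\le CH\int_Kf.\tag{8}$$

By Lemma 3, both $\psi$ and $f$ are $C$-Lipschitz. If $\max f>1/64$, then $\int_Kf\ge c$ and $p=\mathrm{id}$ works. Suppose from now on that $\max f\le1/64$.

Let $o$ be the center of $K$, let $r_0\ge1/4$ be half its side length, and put $\delta(x)=\operatorname{dist}(x,\partial K)$. Call an interior point *good* if $f(x)\le H\delta(x)^2$, and *bad* otherwise. All points with $\delta\ge r_0/2$ are good. Let $p(x)$ be the first good point on the segment from $x$ to $o$.

For a good point $x$ put $e=\nabla G(x)-q(x)$. For all $z\in K$,

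$$0\le f(z)\le f(x)+\langle e,z-x\rangle+\tfrac H2\|z-x\|^2.$$

Moving in the direction $-e$ gives $\|e\|\le f(x)/r+Hr/2$ for $0<r\le\delta(x)$. Taking $r=\sqrt{f(x)/H}$, or $r\downarrow0$ if $f(x)=0$, we obtain a form of Glaeser's inequality:

$$\|\nabla G(x)-q(x)\|\le\tfrac32\sqrt{Hf(x)}.\tag{9}$$

This controls the contribution of the good points to (8).

For a bad point $x$ we have $\|p(x)-x\|\le\sqrt d\,\delta(p(x))$. By (9) at $p(x)$ and the Lipschitz bound on $\nabla G$, the integrand in (8) is at most $CH^2\delta(p(x))^2$. Use the coordinates $x=o+(1-\delta/r_0)(w-o)$ with $w\in\partial K$. The volume element is $(1-\delta/r_0)^{d-1}\,d\delta\,dw$, and its weight lies in $[2^{1-d},1]$ at bad points.

For fixed $w$, the bad values of $\delta$ form disjoint open intervals $(a,b)$. On such an interval $\delta(p(x))=b$, and

$$H^2b^2(b-a)\le3H\int_a^bH\delta^2\,d\delta\le3H\int_a^bf\,d\delta.$$

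Summing over the intervals and integrating in $w$ proves (8).

Next, the Gagliardo–Nirenberg inequality [21] on the cube $K$ reads

$$\|\nabla g\|_{L^2}^2\le C\|g\|_{L^1}\big(\|\operatorname{Hess}g\|_{L^\infty}+\|g\|_{L^1}\big).$$

For $g=G-\phi$ it gives $\int_K\|\nabla G-\nabla\phi\|^2\le CH\int_K|G-\phi|$, provided $\|g\|_{L^1}\le1$. Otherwise the same bound follows from $\|\nabla g\|\le2L$.

The pair $(p\circ\pi_t,q\circ\pi_t)$ is optimal. By (2), on $Q\setminus K$ we have

$$\|\pi_t(x)-x\|^2+\|\nabla\phi(\pi_t(x))-\nabla\phi(x)\|^2\le4dt^2+2L\cdot2\sqrt d\,Ht.$$

The left side vanishes on $K$, so its integral is at most $CHt^2$. The triangle inequality and $(\pi_t)_\#\lambda\le2^d\lambda$ now give the claim. ∎

### 4.3 The sharp error bound and consistency

**Theorem 2.**

(a) Under Assumption 1, every $\phi\in\mathcal H(L,H)$ satisfies

$$\|\nabla\phi-\nabla\phi^*\|_{L^2}^2\le C\big(d_{JS}(\mu^*,\mu_\phi)+HP(\phi)^{2/(d+2)}\big).$$

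(b) Let $\mu^*=\lambda$, $\kappa\in[0,1/2)$, $H\ge4$ and $\varepsilon>0$. There is a ReQU network $\phi\in\mathcal H(\sqrt d,H)$ with $\mu_\phi=\mu^*$, $P^{(\kappa)}(\phi)\le\varepsilon$ and

$$\|\nabla\phi-\nabla\phi^*\|_{L^2}^2\ge c\min\{1,H\varepsilon^{2/(d+2)}\}.$$

(c) Let $\mu^*$ be any compactly supported probability measure, with Brenier map $T$. Suppose that $\phi_n\in\mathcal H(L,H_n)$, that $\mu_{\phi_n}\to\mu^*$ weakly, and that $H_nP(\phi_n)^{2/(d+2)}\to0$. Then $\nabla\phi_n\to T$ in $L^2$.

*Proof.* (a) The local mean $G$ of Proposition 4 inherits both bounds on the gradient of $\phi$. Propositions 4 and 7 therefore give $\Delta_O(\phi)\le CH(t^2+t^{-d}P(\phi))$. Take $t=\frac14\min\{1,P(\phi)^{1/(d+2)}\}$, or let $t\downarrow0$ if $P(\phi)=0$. Since $P(\phi)\le\sqrt dL$, we get

$$\Delta_O(\phi)\le CHP(\phi)^{2/(d+2)}.\tag{10}$$

Now apply Proposition 6.

(b) Here $\nabla\phi^*=\mathrm{id}$. Let $n=\lfloor H/4\rfloor$ and $I_j=[\frac{j-1}n,\frac jn]$ for $1\le j\le n$. Define a continuous path $\zeta_n\colon[0,1]\to[0,1]$ as follows. On the first half of $I_j$ it moves at speed $2$ from $\frac{j-1}n$ to $\frac jn$. On the second half it moves at speed $4n$ up to $1$, down to $0$, and back to $\frac jn$.

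The first halves together generate the density $1/2$, and each second half generates the density $1/(2n)$. Thus $\zeta_n$ preserves Lebesgue measure. On each $I_j$ it has the same mean as $\bar\zeta(u)=\frac u2+\frac14$. On each second half, $\zeta_n(u)$ has standard deviation $12^{-1/2}$, and $u$ has at most half of that. Hence $\int_0^1(\zeta_n(u)-u)^2du\ge1/96$.

For $k\in\mathbb N$, $i\in\{0,\dots,k-1\}$ and $u\in[0,1]$, set

$$g\Big(\frac{i+u}k\Big)=\frac{i+\zeta_n(u)}k,\qquad\phi(x)=\int_0^{x_1}g+\frac12\sum_{l\ge2}x_l^2.$$

As $g$ is continuous and piecewise affine, $\phi$ is a ReQU network with one hidden layer. It belongs to $\mathcal H(\sqrt d,H)$ and satisfies $\mu_\phi=\lambda$ and $\|\nabla\phi-\mathrm{id}\|_{L^2}^2\ge k^{-2}/96$.

Define $\bar g$ and $\bar\phi$ in the same way from $\bar\zeta$. Equality of the means on each $I_j$ gives $|\phi-\bar\phi|\le1/(nk^2)$. The function $\bar g$ has slope $1/2$ and upward jumps, so $\bar\phi$ is $\frac12$-strongly convex. Consequently

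$$\Gamma_\phi(x,y)+\frac\kappa8\|x-y\|^2\le\frac2{nk^2}-\frac{1/2-\kappa}8\|x-y\|^2,$$

and $P^{(\kappa)}(\phi)\le C(nk^2)^{-(d+2)/2}$. The smallest $k$ for which this bound is at most $\varepsilon$ satisfies $k^{-2}\ge c\min\{1,H\varepsilon^{2/(d+2)}\}$.

(c) Inequality (10) does not involve the target. It provides optimal pairs with $p_n-\mathrm{id}\to0$ and $q_n-\nabla\phi_n\to0$ in $L^2$. Their marginals converge in $W_2$ to $\lambda$ and $\mu^*$. Every weak limit of their laws is then an optimal coupling [22, Theorem 5.20], and by Brenier's theorem it equals $(\mathrm{id},T)_\#\lambda$. So $(\mathrm{id},\nabla\phi_n)_\#\lambda$ also converges weakly to this plan. It follows that $\|\nabla\phi_n-T'\|_{L^2}\to\|T-T'\|_{L^2}$ for every continuous $T'\colon Q\to\mathbb R^d$. Let $T'\to T$ in $L^2$. ∎

**Remark 8.** By (a), a loss $\mathcal J(\phi)\le\eta$ gives a squared error of order $\eta$ once $\gamma\ge H^{(d+2)/2}\eta^{-d/2}$. By (b), a weight of this order is also necessary for such a guarantee when $\eta$ is small.

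### 4.4 The sample error of the penalty

As in the analysis of [1], the $m$ test pairs are drawn once, and the potential may depend on them.

**Theorem 3.** Let $m\ge2$.

(a) Under Assumption 1, with probability at least $1-1/m$, every $\phi\in\mathcal H(L,H)$ satisfies

$$\|\nabla\phi-\nabla\phi^*\|_{L^2}^2\le C\,d_{JS}(\mu^*,\mu_\phi)+CH^2\Big(\hat P_m(\phi)^{2/(d+2)}+\Big(\frac{\log m}m\Big)^{1/d}\Big).$$

(b) Let $\mu^*=\lambda$ and $\kappa\in[0,1)$. There is $H_0$, depending only on $d$, such that with probability at least $9/10$ some $\phi\in\mathcal H(\sqrt d,H_0)$ satisfies

$$\mu_\phi=\mu^*,\qquad\hat P^{(\kappa)}_m(\phi)=0,\qquad\|\nabla\phi-\nabla\phi^*\|_{L^2}^2\ge c\,m^{-1/d}.$$

*Proof.* (a) The left side is bounded, so we may assume that $m$ is large. Let $t_0$ be the smallest power of $1/2$ with $mt_0^{2d}\ge16\log m$. Divide $Q^2$ into cells of side $t_0$. By Chernoff's bound, a given cell contains fewer than $mt_0^{2d}/2$ test pairs with probability at most $m^{-2}$. Hence, with probability at least $1-1/m$, every cell of every dyadic grid of side $t\in[t_0,1/4]$ contains at least $mt^{2d}/2$ pairs.

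Fix such a grid. Let $a_Z$ be the minimum of $(\Gamma_\phi)_+$ over the test pairs in the cell $Z$. Then

$$\sum_Za_Z\le2t^{-2d}\hat P_m(\phi).$$

Let $w\in K_t^2$, and choose a closed cell in $K_t^2$ that contains it. Shift this cell by $\pm t$ in each of the $2d$ coordinates, following the signs of $\nabla\Gamma_\phi(w)$. The result is a cell $Z\subset Q^2$ on which $\langle\nabla\Gamma_\phi(w),\cdot-w\rangle\ge0$. Taylor's formula gives $\Gamma_\phi(w)\le a_Z+CHt^2$.

The midpoints of all pairs $w$ that lead to a given $Z$ lie in a cube of side $4t$. For $G=\phi|_{K_t}$ we conclude that

$$\int_{K_t}(G-G^\square)\le CHt^2+(4t)^d\sum_Za_Z\le C\big(Ht^2+t^{-d}\hat P_m(\phi)\big).$$

Apply Lemma 1 and Propositions 7 and 6, with a dyadic $t\in[t_0,1/4]$ of the order of $\max\{t_0,\hat P_m(\phi)^{1/(d+2)}\}$.

(b) Let $g(r)=r$ outside $[1/4,1/2]$. On this interval let $g(r)^d$, as a function of $r^d$, be the affine copy of $\zeta_1$ that maps $[4^{-d},2^{-d}]$ to itself. Put $b(x)=\int_{\|x\|}^\infty(r-g(r))\,dr$. Then $b$ is nonconstant, has a Lipschitz gradient, and vanishes for $\|x\|\ge1/2$. The map $x+\nabla b(x)=g(\|x\|)x/\|x\|$ preserves Lebesgue measure on the ball of radius $1/2$.

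Divide $Q$ into cells of side $1/k$. For a set $\mathcal C$ of cell centers let

$$\phi(x)=\tfrac12\|x\|^2+k^{-2}\sum_{o\in\mathcal C}b(k(x-o)).$$

Then $\phi\in\mathcal H(\sqrt d,H_0)$ and $\mu_\phi=\lambda$. The perturbation is at most $Ck^{-2}$ in absolute value. So there is a constant $C_0$ such that pairs at distance greater than $C_0/k$ incur no penalty, whatever $\mathcal C$ is. Call the remaining test pairs short. Their expected number is at most $Cmk^{-d}$.

Take $k=\lceil C_1m^{1/(2d)}\rceil$ with $C_1$ large. By Markov's inequality, with probability at least $9/10$ there are at most $k^d/6$ short pairs. Let $\mathcal C$ consist of the centers of all cells whose interior contains no endpoint or midpoint of a short pair. Short pairs then incur no penalty either. At least half of the cells are selected, so $\|\nabla\phi-\mathrm{id}\|_{L^2}^2\ge ck^{-2}$. ∎

**Remark 9.** For fixed $H\ge H_0$ and up to logarithms, certifying an $L^2$ error $\eta$ thus takes $\eta^{-2d}$ test pairs. In high dimension even a quadratic can escape the test. The nonconvex function $\frac12\|x\|^2-(x_1-\frac12)^2$ generates $\lambda$ exactly. For $\kappa\le1/2$, a pair can detect it only if $\sum_{i\ge2}(U_i-U_i')^2<3$. In the dimension $d=1024$ of $32\times32$ images, Hoeffding's inequality bounds this probability by $10^{-23}$.

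## 5 Potentials without a curvature bound

We now keep the generators bounded but drop the bound on $H$. Write $\nu\le_{cx}\mu$ if $\int g\,d\nu\le\int g\,d\mu$ for all convex $g\colon\mathbb R^d\to\mathbb R$. We use two classical results.

* If $\nu\le_{cx}\mu$ are compactly supported, there is a Markov kernel that takes $\nu$ to $\mu$ and has barycenter $y$ at $\nu$-almost every $y$ [19].
* Let $\psi\colon Q\to\mathbb R$ be Lipschitz. Let $(\nu_x)_{x\in Q}$ be a measurable family of probability measures on a common compact set, with barycenters $\nabla\psi(x)$ almost everywhere. Then there are uniformly Lipschitz $u_j$ with $u_j\to\psi$ uniformly and $\mu_{u_j}\to\int_Q\nu_x\,dx$ weakly. This is the scalar case of the characterization of gradient Young measures in [18], in which quasiconvexity reduces to convexity.

The Jensen–Shannon loss requires convergence in total variation, which the next lemma supplies.

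**Lemma 10.** Let $\mu^*$ be absolutely continuous. Suppose that the $u_j$ are uniformly Lipschitz, $u_j\to\psi$ uniformly and $\mu_{u_j}\to\mu^*$ weakly. Then there are polynomials $\phi_n$, uniformly Lipschitz on $Q$, with $\phi_n\to\psi$ uniformly on $Q$ and $\mu_{\phi_n}\to\mu^*$ in total variation.

*Proof.* By extension, mollification and interpolation, we may assume that each $u_j$ is piecewise affine on a finite triangulation. For $\alpha\in(0,1)$ let $b(x)=\frac\alpha{2\pi}\sum_i\sin(2\pi x_i)$. The measure $\beta=\mu_b$ is absolutely continuous and supported in $[-\alpha,\alpha]^d$.

Fix $\eta>0$. Translation is continuous in $L^1$, so we can choose $\alpha$ such that $\mu^**\beta$ is within $\eta$ of $\mu^*$ in total variation. For the same reason, $\mu_{u_j}*\beta\to\mu^**\beta$ in total variation. Fix $j$ such that this error and $\|u_j-\psi\|_\infty$ are below $\eta$.

Set $u(x)=u_j(x)+k^{-1}b(kx)$. On each grid cell of side $1/k$ inside one simplex, the law of $\nabla u$ is $\beta$ translated by $\nabla u_j$. The other cells have total volume $O(1/k)$. Hence, for large $k$, we have $\|u-\psi\|_\infty<2\eta$, and $\mu_u$ is within $3\eta$ of $\mu^*$ in total variation.

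On an open set $O$ of full measure, $u$ is smooth with invertible Hessian. Extend and mollify $u$, and then approximate in $C^2(Q)$ by polynomials. This gives polynomials $w_l$ that converge to $u$ uniformly on $Q$ and in $C^2_{\mathrm{loc}}(O)$, with Lipschitz constants at most $\operatorname{Lip}(u)+1$.

Cover $O$, up to arbitrarily small volume, by finitely many disjoint closed cubes contained in $O$. Take them so small that on each of them $\|\operatorname{Hess}u-A\|\le\frac14\|A^{-1}\|^{-1}$ in operator norm, for some invertible $A$. On such a cube $Z$, the maps $\nabla u$ and, for large $l$, $\nabla w_l$ are injective with uniformly Lipschitz inverses.

By the inverse function theorem and the change of variables formula, the densities of $(\nabla w_l)_\#(\lambda|_Z)$ converge to that of $(\nabla u)_\#(\lambda|_Z)$ at every point of $\nabla u(\operatorname{int}Z)$. This set carries the whole limit measure, and the total masses agree. Scheffé's lemma gives convergence in $L^1$. Therefore $\mu_{w_l}\to\mu_u$ in total variation. All Lipschitz bounds are independent of $\eta$, so we may let $\eta\to0$. ∎

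**Theorem 4.** Let $\mu^*$ be absolutely continuous with compact support, and let $\kappa\ge0$ and $\gamma>0$. For $\psi\colon Q\to\mathbb R$ the following are equivalent.

(i) There are ReCU networks $\phi_n$, with uniformly bounded gradients on $Q$, such that $\mathcal J(\phi_n)\to0$ and $\phi_n\to\psi$ uniformly.

(ii) The function $\psi$ is Lipschitz, $\psi-\frac\kappa2\|\cdot\|^2$ is convex, and $\mu_\psi\le_{cx}\mu^*$.

*Proof.* The functional $P^{(\kappa)}$ is continuous under uniform convergence. It vanishes at a continuous $\psi$ exactly when $\psi-\frac\kappa2\|\cdot\|^2$ is convex.

Assume (i). Then $\psi$ is Lipschitz and $P^{(\kappa)}(\psi)=0$. Moreover, $\nabla\phi_n\to\nabla\psi$ weakly in $L^2$, and $\mu_{\phi_n}\to\mu^*$ in total variation. For convex $g$, weak lower semicontinuity gives

$$\int g\,d\mu_\psi\le\liminf_n\int g\,d\mu_{\phi_n}=\int g\,d\mu^*.$$

Assume (ii). Let $\nu_x$ be Strassen's kernel from $\mu_\psi$ to $\mu^*$, evaluated at $\nabla\psi(x)$. The theorem of [18] provides a sequence as required in Lemma 10. The polynomials of that lemma satisfy $d_{JS}(\mu^*,\mu_{\phi_n})\to0$ and $P^{(\kappa)}(\phi_n)\to P^{(\kappa)}(\psi)=0$. They are ReCU networks, because such networks represent the identity and multiplication exactly [1, Section 3.3]. ∎

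**Remark 11.** Under Assumption 1, wrong limits exist for every $\kappa<1/M$, including the choice $\kappa=1/(2M)$ in [1]. Let $\bar y$ be the mean of $\mu^*$. By Jensen's inequality, $\psi=\theta\phi^*+(1-\theta)\langle\bar y,\cdot\rangle$ satisfies (ii) for every $\theta\in(\kappa M,1)$. This $\psi$ passes every test with distinct endpoints strictly. So on any fixed sample, the empirical penalty of the approximating networks is eventually exactly zero. There is no conflict with the guarantee in [1], since these networks leave every bounded subset of $C^{2,1}$.

## 6 Conclusion

A small midpoint penalty forces a bounded potential to be nearly convex, at the exact order $\omega_d$. Whether its gradient approaches the Brenier map depends on curvature. Once the target is matched, the condition $HP^{2/(d+2)}\to0$ guarantees convergence and is sharp. Without control of $H$, the loss constrains the limiting potential only through its convexity and the convex order. Practical training should therefore control the Lipschitz constant of the generator along with the penalty.

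We have not tracked how the constants depend on $d$. The optimal joint dependence on $H$ and $m$ in Theorem 3 also remains open.
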